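# The grouping effect of network-constrained regularization on arbitrary networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Network-constrained regularization adds a graph Laplacian penalty to the lasso. Its grouping effect, a bound on the difference between the coefficients of highly correlated genes, was originally proved for two linked genes that have no other neighbors. We ask what remains of this effect when the two genes belong to an arbitrary network.

**Results:** Fix positive tuning parameters and a response of unit length. Suppose that the genes within $R$ steps of an edge have pairwise correlations at least $\rho$. With the normalized Laplacian, the degree-scaled coefficients at the ends of the edge differ by $O\{(1-\rho)^{1/4}+R^{-7/4}\}$, uniformly over all unweighted networks and standardized designs. If instead every linked pair has correlation at least $\rho$, they differ by $O\{(1-\rho)^{7/36}\}$. For weighted networks, with the difference multiplied by the square root of the edge weight, the exponents $7/4$ and $7/36$ become $1/2$ and $1/8$. Provided that the lasso penalty is small enough for a gene to be selected, all these exponents are optimal. Under the same proviso, the worst-case difference does not tend to zero if the combinatorial Laplacian is used, or if the lasso term is dropped.

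**Conclusions:** Grouping on a general network depends on whole neighborhoods, and its worst-case rate is slower than that of the elastic net. Among scalings by non-negative powers of the degree, the square root is the weakest that gives a grouping effect uniformly over unweighted networks.

## 1 INTRODUCTION

Genes in a common pathway often have highly correlated expression levels, and a regression procedure should not treat such genes very differently. Zou and Hastie (2005) called this property the grouping effect. For the elastic net with ridge parameter $\lambda_2$, two standardized predictors with correlation $\rho$ have coefficients satisfying

$$|\hat\beta_u-\hat\beta_v|\le \frac{\|\mathbf y\|}{\lambda_2}\sqrt{2(1-\rho)}. \tag{1}$$

The bound requires no statistical model and does not depend on the number of genes.

Li and Li (2008) replaced the ridge penalty by the normalized Laplacian of a known gene network. Their Theorem 1 gives half the elastic net bound, for two genes that are linked to each other and to nothing else. They also asked how the normalized Laplacian compares with the combinatorial one. Huang *et al.* (2011) showed that a Laplacian penalty shrinks each coefficient toward the center of its neighbors, and obtained grouping bounds for disjoint unions of cliques. Other work has concentrated on estimation error and selection under a statistical model (Li and Li, 2010; Hebiri and van de Geer, 2011; Li *et al.*, 2020; Tran *et al.*, 2022). In analysis on graphs, differences across edges have been bounded for random geometric graphs (Calder *et al.*, 2022) and under curvature assumptions (Münch and Wojciechowski, 2019). Gene networks, with their hubs and bottlenecks, need not fit any of these settings. We know of no earlier grouping bound that holds uniformly over networks.

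In this article, we obtain such bounds and show that they are sharp. The pairwise statement (1) does not extend: two linked genes with equal degrees and identical predictors can receive different coefficients. In particular, Lemma 2 of Li and Li (2008), which asserts equal coefficients for identical predictors, needs an assumption on the network. However, the degree-scaled difference is small whenever the edge lies deep inside a set of highly correlated genes, whatever the network and the remaining predictors may be. This uniform guarantee needs both the lasso term and the degree normalization, so it separates the two Laplacians.

Section 2 defines the estimator and Section 3 states the results. We prove the upper bounds in Section 4, construct networks that attain them in Section 5 and close with a short discussion.

## 2 NETWORK-CONSTRAINED REGULARIZATION WITH DEGREE SCALING

Let $\mathbf y\in\mathbb R^n$ be centered, and let the columns $\mathbf x_1,\ldots,\mathbf x_p$ of $\mathbf X$ be centered with Euclidean norm $\|\mathbf x_i\|=1$. The predictors are the vertices $V$ of an undirected graph without loops or multiple edges. Each edge $i\sim j$ has a weight $w(i,j)>0$, and the degrees are $d_i=\sum_{j\sim i}w(i,j)$. The network is *unweighted* if all weights equal one.

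For $0\le\gamma<1$, put $a_i=d_i^\gamma$, with $a_i=1$ at isolated vertices, and write $a(U)=\sum_{i\in U}a_i$. Given $\lambda_1\ge0$ and $\lambda_2>0$, let $\hat\beta$ be any minimizer of

$$\|\mathbf y-\mathbf X\beta\|^2+\lambda_1|\beta|_1+\lambda_2\beta^TL\beta,\qquad 
\beta^TL\beta=\sum_{i\sim j}w(i,j)\Big(\frac{\beta_i}{a_i}-\frac{\beta_j}{a_j}\Big)^2, \tag{2}$$

where each edge is counted once. The choice $\gamma=1/2$ gives the normalized Laplacian and the estimator of Li and Li (2008), before their final multiplication by $1+\lambda_2$. The choice $\gamma=0$ gives the combinatorial Laplacian. Other powers of the degree appear in the related penalty of Pan *et al.* (2010).

Write $f_i=\hat\beta_i/a_i$ and $M=|\hat\beta|_1$. We measure grouping at an edge $u\sim v$ by the difference that (2) penalizes,

$$D=\sqrt{w(u,v)}\,|f_u-f_v|.$$

The criterion is strictly convex in these differences, so $D$ is the same for all minimizers. For an isolated edge and $\gamma=1/2$, it equals $|\hat\beta_u-\hat\beta_v|$.

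### 2.1 Optimality conditions

For a function $F$ on $V$, define $\Delta F_i=\sum_{j\sim i}w(i,j)(F_i-F_j)$. Summation by parts gives

$$\sum_i\psi_i\,\Delta F_i=\sum_{i\sim j}w(i,j)(F_i-F_j)(\psi_i-\psi_j). \tag{3}$$

With $\mathbf r=\mathbf y-\mathbf X\hat\beta$, the minimizers of (2) are characterized by

$$(L\hat\beta)_i=\frac{\Delta f_i}{a_i}=\frac{\mathbf x_i^T\mathbf r-\lambda_1s_i/2}{\lambda_2}, \tag{4}$$

where $|s_i|\le1$, and $s_i=\operatorname{sgn}(\hat\beta_i)$ if $\hat\beta_i\ne0$. Multiplying by $\lambda_2\hat\beta_i$ and summing yields $\lambda_2\hat\beta^TL\hat\beta+\lambda_1M/2=\mathbf r^T(\mathbf y-\mathbf r)$. The left side is non-negative and the right side is at most $\|\mathbf y\|^2/4$. Hence

$$\|\mathbf r\|\le\|\mathbf y\|,\qquad \lambda_1M\le\|\mathbf y\|^2/2,\qquad \lambda_2D^2\le\|\mathbf y\|^2/4. \tag{5}$$

## 3 GROUPING PROPERTIES

### 3.1 Bounds that hold on every network

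Fix an edge $u\sim v$. Let $S_h$ be the set of vertices exactly $h$ steps from $\{u,v\}$, and let $B_R=S_0\cup\cdots\cup S_R$. If $\rho_R$ is the smallest correlation between two predictors in $B_R$, put

$$\tau_R=\max_{i,j\in B_R}\|\mathbf x_i-\mathbf x_j\|=\sqrt{2(1-\rho_R)},\qquad \eta=\frac{\|\mathbf y\|\,\tau_R}{\lambda_2}.$$

**THEOREM 1.** *Let $1/2\le\gamma<1$ and $\nu=(3+\gamma)/2$. There is a constant $C_\gamma$, depending only on $\gamma$, such that for every unweighted network, dataset, edge and integer $R\ge1$,*

$$D\le C_\gamma\big(\sqrt{M\eta}+MR^{-\nu}\big).$$

For the normalized Laplacian, $\nu=7/4$. Arbitrary edge weights slow the decay in $R$.

**THEOREM 2.** *Let $\gamma=1/2$. For every weighted network, dataset, edge and integer $R\ge1$,*

$$D\le 2\sqrt{M\eta}+4MR^{-1/2}.$$

When $\lambda_1>0$, (5) allows $M$ to be replaced by $\|\mathbf y\|^2/(2\lambda_1)$. Neither bound then involves $p$, the degrees or the predictors outside $B_R$. The theorems also apply when correlations are specified only along edges.

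**COROLLARY 1.** *Suppose that $\|\mathbf x_i-\mathbf x_j\|\le\epsilon$ for every edge in the connected component of $u$. Then*

$$D\le C_\gamma'\,M^{1-\vartheta}\big(\|\mathbf y\|\epsilon/\lambda_2\big)^{\vartheta},$$

*where $\vartheta=(3+\gamma)/(8+2\gamma)$ in the setting of Theorem 1, and $\vartheta=1/4$ in the setting of Theorem 2.*

For $\gamma=1/2$ and $\epsilon=\sqrt{2(1-\rho)}$, the two rates are $(1-\rho)^{7/36}$ and $(1-\rho)^{1/8}$.

### 3.2 Sharpness and the choice of Laplacian

Fix $\gamma,\lambda_1,\lambda_2$ and a class of networks, and consider all datasets with $\|\mathbf y\|=1$. Let $\omega(\tau,R)$ be the supremum of $D$ subject to $\tau_R\le\tau$. Let $\omega^*(\epsilon)$ be its supremum subject to $\|\mathbf x_i-\mathbf x_j\|\le\epsilon$ on every edge. Only $\lambda_1<2$ is of interest, since otherwise zero is a minimizer.

**THEOREM 3.** *For $0\le\tau\le1$, integers $R\ge1$ and $0<\epsilon\le1$, the two suprema have the following orders, up to positive factors depending only on $\gamma,\lambda_1,\lambda_2$. The lower bounds hold already for $n=4$.*

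| | Networks | Scaling | Lasso term | $\omega(\tau,R)$ | $\omega^*(\epsilon)$ |
|---|---|---|---|---|---|
| (a) | unweighted | $1/2\le\gamma<1$ | $0<\lambda_1<2$ | $\tau^{1/2}+R^{-(3+\gamma)/2}$ | $\epsilon^{(3+\gamma)/(8+2\gamma)}$ |
| (b) | weighted | $\gamma=1/2$ | $0<\lambda_1<2$ | $\tau^{1/2}+R^{-1/2}$ | $\epsilon^{1/4}$ |
| (c) | unweighted | $0\le\gamma<1/2$ | $0<\lambda_1<2$ | $1$ | $1$ |
| (d) | unweighted | $0\le\gamma<1$ | $\lambda_1=0$ | $1$ | $1$ |

Parts (a) and (c) show an abrupt change at the normalized Laplacian. For $\gamma<1/2$, the difference can stay bounded away from zero although all predictors within an arbitrarily large distance of the edge are identical. At $\gamma=1/2$ it must decay at least as fast as $R^{-7/4}$. Part (d) shows that the smoothness penalty cannot provide this guarantee without the lasso term.

### 3.3 Networks that retain the elastic net rate

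For an edge $i\sim j$, let

$$\kappa(i,j)=\inf\Big\{\frac{\Delta F_i}{a_i}-\frac{\Delta F_j}{a_j}:\ F_i-F_j=1,\ |F_k-F_l|\le1\text{ for all }k\sim l\Big\}.$$

By Theorem 2.1 of Münch and Wojciechowski (2019), this is the Ricci curvature of Ollivier (2009) and Lin *et al.* (2011), taken with vertex measure $a$. The familiar maximum-gradient argument for this curvature is compatible with the lasso term.

**PROPOSITION 1.** *If every edge in the component of $u$ satisfies $\|\mathbf x_i-\mathbf x_j\|\le\epsilon$ and $\kappa(i,j)\ge\kappa>0$, then $|f_u-f_v|\le\|\mathbf y\|\epsilon/(\kappa\lambda_2)$.*

For $\gamma=1/2$, an isolated edge of weight $w$ has curvature $2\sqrt w$, and so $|\hat\beta_u-\hat\beta_v|\le\|\mathbf y\|\epsilon/(2\lambda_2)$. This recovers Theorem 1 of Li and Li (2008) without its sign condition, and explains its factor of one half.

## 4 PROOFS OF THE UPPER BOUNDS

Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. By exchanging $u$ and $v$ and changing the sign of $\mathbf y$ if necessary, we may assume $f_u\ge|f_v|$. Put

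$$\sigma=\min_{i\in B_R}(\mathbf x_i^T\mathbf r-\lambda_1/2)/\lambda_2.$$

By (4) and (5), every $i\in B_R$ satisfies

$$\Delta f_i\ge\sigma a_i,\qquad\text{and}\qquad \Delta f_i\le(\sigma+\eta)a_i\ \text{ if } f_i>0. \tag{6}$$

In the settings of both theorems, $\sqrt{w(u,v)}\le\min(a_u,a_v)$, so $D\le M$.

### 4.1 A test function for unweighted networks

In Sections 4.1 and 4.2 the network is unweighted, so $a_i\ge1$. Put $\alpha=2/(1+\gamma)$. Then $1<\alpha\le4/3$ and $\alpha\nu=1+\alpha$. For $\gamma=1/2$, the first lemma is a form of the mixed-norm inequality behind the $4/3$ inequality of Littlewood (1930).

**LEMMA 1.** *Let $P,Q$ be disjoint sets of vertices and let $F\ge0$. With $m_P=\sum_{i\in P}a_iF_i$ and $m_Q=\sum_{j\in Q}a_jF_j$,*

$$\sum_{i\in P,\ j\in Q,\ i\sim j}(F_iF_j)^{\alpha/2}\le(m_Pm_Q)^{\alpha/2}.$$

*Proof.* With $\mu_i=a_iF_i$, the summand equals

$$(\mu_i\mu_j)^{\alpha-1}(\mu_i/d_i)^{1-\alpha/2}(\mu_j/d_j)^{1-\alpha/2}.$$

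The three exponents add to one. Over the edges in question, the three bases sum to at most $m_Pm_Q$, $m_P$ and $m_Q$, respectively. Apply Hölder's inequality. ∎

The next lemma spreads a cutoff over many disjoint edge cuts, as in Nash-Williams (1959), and adapts it to the size of a given function.

**LEMMA 2.** *There are positive constants $c_0,C_0,\ell_0$, depending only on $\gamma$, with the following property. Let $F:V\to\mathbb R$, let $t,m>0$, and let $k\ge0$ and $\ell\ge\ell_0$ be integers such that*

$$\sum_{i\in B_{k+\ell}}a_iF_i^+\le m\le t\ell^{40}.$$

*Then there is a function $\psi:V\to[0,1]$ that vanishes outside $B_{k+\ell}\cap\{F>t\}$, is at least $c_0$ on $B_k\cap\{F\ge2t\}$, and satisfies*

$$\sum_{i\sim j}\big[(F_i-F_j)(\psi_i-\psi_j)\big]^-\le C_0\,t^{1-\alpha}m^\alpha\ell^{-1-\alpha}. \tag{7}$$

*Proof.* Set $\theta=\min(\alpha-1,1/80)$, $c_0=1-2^{-\theta}$ and $\ell_0=4/c_0^2$. Define $\Psi(z)=1-(t/z)^\theta$ for $z>t$, and $\Psi(z)=0$ otherwise.

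Let $m_h=\sum_{i\in S_h}a_iF_i^+$. Call an index $h\in\{k,\ldots,k+\ell-1\}$ *light* if $m_h+m_{h+1}\le4m/\ell$. These $\ell$ sums total at most $2m$, so the number $q$ of light indices is at least $\ell/2$. Let $\chi_i$ be the fraction of light indices that are smaller than the distance from $i$ to $\{u,v\}$. Then $\chi=0$ on $B_k$ and $\chi=1$ outside $B_{k+\ell-1}$. The function

$$\psi=(\Psi(F)-\chi)^+$$

has the required support and lower bound.

Consider an edge that contributes to (7), labeled so that $F_i>F_j$ and $\psi_j>\psi_i$. Then $F_j>t$ and

$$0<\psi_j-\psi_i\le(\chi_i-\chi_j)-\{\Psi(F_i)-\Psi(F_j)\}. \tag{8}$$

The edge therefore joins $S_h$ to $S_{h+1}$ for a light $h$, and $\chi_i-\chi_j=1/q$. In particular, $F_j\le m\le t\ell^{40}$. If $F_i\ge2F_j$, then

$$\Psi(F_i)-\Psi(F_j)\ge c_0(t/F_j)^\theta\ge c_0\ell^{-1/2}\ge2/\ell\ge1/q,$$

contradicting (8). Thus $F_i<2F_j$.

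Put $z=F_i-F_j$. By (8) and the concavity of $\Psi$ on $(t,\infty)$, the edge contributes at most

$$z\Big\{\frac1q-\Psi'(F_i)z\Big\}\le\frac1{4q^2\Psi'(F_i)}=\frac{t(F_i/t)^{1+\theta}}{4\theta q^2}\le\frac{t^{1-\alpha}(F_iF_j)^{\alpha/2}}{2\theta q^2}.$$

The last step uses $1+\theta\le\alpha$ and $t<F_i<2F_j$. By Lemma 1, the terms $(F_iF_j)^{\alpha/2}$ belonging to one light index sum to at most $(m_hm_{h+1})^{\alpha/2}\le(2m/\ell)^\alpha$. Summing over the $q\ge\ell/2$ light indices gives (7) with $C_0=4/\theta$. ∎

### 4.2 Proof of Theorem 1

Suppose that $D>KMR^{-\nu}$, where $K$ is a large constant depending only on $\gamma$. It suffices to prove $D^2\le16M\eta/c_0$. Below, $c$ and $C$ denote positive constants that depend on $\gamma$ but not on $K$.

Since $D\le M$ and $\nu<2$, we have $R^2>K$, so $R$ may be assumed large. Let $N$ be the power of two with $R/4\le N<R/2$, and put $A_0=a(B_N)$.

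*Step 1: a large difference forces $\sigma$ to be large.* Apply Lemma 2 with

$$F=f-f_u+D/2,\quad t=D/4,\quad m=M,\quad k=0,\quad \ell=N.$$

Its hypotheses hold because $f_u\ge D/2$, so that $F\le f$, and because $m/t\le4R^2/K\le N^{40}$. Since $F_u=2t$ and $F_v=-2t$, we have $\psi_u\ge c_0$ and $\psi_v=0$. By (3) and (7), for large $K$,

$$\sum_i\psi_i\Delta f_i\ge c_0D-CD^{1-\alpha}M^\alpha R^{-1-\alpha}\ge(c_0-CK^{-\alpha})D\ge c_0D/2.$$

The support of $\psi$ lies in $B_N\cap\{f>D/4\}$. Hence (6) gives

$$c_0D/2\le(\sigma+\eta)\min(A_0,\,4M/D).$$

If $\sigma\le\eta$, the desired inequality follows. Otherwise

$$\sigma A_0\ge c_0D/4,\qquad \sigma\ge c_0D^2/(16M). \tag{9}$$

We show that (9) is impossible for large $K$.

*Step 2: there is a scale of moderate growth.* Because $\gamma\ge1/2$, every $\beta$ satisfies $\beta^TL\beta\le2\sum_id_i\beta_i^2/a_i^2\le2\|\beta\|^2$. Together with (6), this gives

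$$\sigma^2|B_R|\le\|L\hat\beta\|^2\le4M^2.$$

For large $K$, (9) implies $\sigma\ge2MR^{-4}$, so $|B_R|\le R^8$. All neighbors of a vertex of $B_{R-1}$ lie in $B_R$. Therefore $a(B_{R-1})\le R^{16}$.

For $0\le h\le\log_2N$, put $k_h=2N-2^{-h}N$ and $A_h=a(B_{k_h})$. Each $A_h$ is at most $R^{16}$. Let $h$ be the first index with $A_{h+1}\le2^{34}A_h$. It exists and satisfies $2^h\le\sqrt N$, since otherwise some term of the sequence would exceed $N^{17}>R^{16}$. Write $A=A_h$ and $\ell=k_{h+1}-k_h=2^{-h-1}N$. Then $\ell\ge\sqrt N/2$ and $A\ge2^{34h}A_0$. Since $34(2-\alpha)\ge1+\alpha$,

$$A^{2-\alpha}\ell^{1+\alpha}\ge A_0^{2-\alpha}(N/2)^{1+\alpha}. \tag{10}$$

*Step 3: at that scale $\sigma$ must be small.* Apply Lemma 2 again, with this $\ell$ and

$$t=2M/A,\quad F=3t-f,\quad m=2^{37}M,\quad k=k_h.$$

The hypotheses hold because $\sum_{B_{k+\ell}}a_iF_i^+\le3tA_{h+1}+M\le m$, and $m/t\le2^{36}R^{16}\le\ell^{40}$ for large $R$.

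By Markov's inequality, $a(\{f>t\})\le A/2$. Thus $a(B_k\cap\{F\ge2t\})\ge A/2$. Now (6), (3) and (7) give

$$\frac{c_0\sigma A}{2}\le\sum_i\psi_i\Delta f_i=-\sum_{i\sim j}(F_i-F_j)(\psi_i-\psi_j)\le CMA^{\alpha-1}\ell^{-1-\alpha}.$$

With (10), this yields $\sigma A_0^{2-\alpha}\le CMR^{-1-\alpha}$. On the other hand, (9) implies

$$\sigma A_0^{2-\alpha}=\sigma^{\alpha-1}(\sigma A_0)^{2-\alpha}\ge cD^\alpha M^{1-\alpha}.$$

It follows that $D\le CMR^{-\nu}$, a contradiction once $K>C$. ∎

### 4.3 The remaining upper bounds

*Proof of Theorem 2.* We first show that $\sigma\le3M/R$. Suppose that $\sigma>0$. The sum of $\Delta f$ over a connected component is zero, so by (6), $B_R$ is not a whole component. We can therefore choose one vertex from each of $S_0,\ldots,S_R$. The entries of the normalized Laplacian have absolute value at most one, so each chosen vertex $i$ satisfies

$$\sigma\le(L\hat\beta)_i\le|\hat\beta_i|+\sum_{j\sim i}|\hat\beta_j|.$$

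No coefficient occurs in more than three of these inequalities. Adding them gives $(R+1)\sigma\le3M$.

We now use a discrete Caccioppoli argument; see Hua and Keller (2014) for inequalities of this type. Let $F=f^+$. Put $\chi=1-h/R$ on $S_h$ for $h\le R$, and $\chi=0$ elsewhere. By (3),

$$\sum_{i\sim j}w(i,j)(\chi_iF_i-\chi_jF_j)^2=\sum_i\chi_i^2F_i\Delta F_i+\sum_{i\sim j}w(i,j)F_iF_j(\chi_i-\chi_j)^2.$$

Since $f_u\ge|f_v|$, the edge $u\sim v$ contributes at least $D^2/4$ on the left. Wherever $f_i>0$ we have $\Delta F_i\le\Delta f_i$, so by (6) the first sum on the right is at most $(\sigma^++\eta)M$. The second is at most $\sum_id_iF_i^2/(2R^2)\le M^2/(2R^2)$. Hence $D^2\le4M\eta+14M^2/R$, which implies the theorem. ∎

*Proof of Corollary 1.* Put $\zeta=\|\mathbf y\|\epsilon/\lambda_2$, and take $\nu=1/2$ in the setting of Theorem 2. In both settings $\vartheta=\nu/(2\nu+1)$. Two vertices of $B_R$ are at most $2R+1$ steps apart, so $\eta\le3R\zeta$. If $0<\zeta\le M$, apply the relevant theorem with $R=\lceil(M/\zeta)^{1/(2\nu+1)}\rceil$. If $\zeta=0$, let $R\to\infty$. If $\zeta>M$, use $D\le M$. ∎

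*Proof of Proposition 1.* Choose an oriented edge $i\sim j$ of the component that maximizes $z=f_i-f_j$. We may assume $z>0$. Then $s_i\ge s_j$, because $f$ and $\hat\beta$ have the same signs. The function equal to $f/z$ on the component and zero elsewhere is admissible in the definition of $\kappa(i,j)$. By (4) and (5),

$$\kappa z\le\frac{\Delta f_i}{a_i}-\frac{\Delta f_j}{a_j}\le\frac{(\mathbf x_i-\mathbf x_j)^T\mathbf r}{\lambda_2}\le\frac{\|\mathbf y\|\epsilon}{\lambda_2}.\qquad∎$$

## 5 NETWORKS THAT ATTAIN THE BOUNDS

The upper bounds in Theorem 3 follow from Theorems 1 and 2, Corollary 1 and (5). We now prove the lower bounds. Constants in this section may depend on $\gamma,\lambda_1,\lambda_2$, and $\asymp$ denotes equality up to such constants. The functions $\omega$ and $\omega^*$ are monotone in their arguments. It is therefore enough to give examples along sequences $\tau\to0$, $R\to\infty$ and $\epsilon\to0$ whose consecutive terms have bounded ratios.

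### 5.1 Datasets with a prescribed solution

All the examples consist of layers $V_0,\ldots,V_N$. Every vertex of $V_h$ is joined to every vertex of $V_{h+1}$ by edges of equal weight and total weight $W_h$, and there are no other edges. Such graphs are related to the antitrees of spectral graph theory (Keller *et al.*, 2013). Given numbers $g_0,\ldots,g_N$, put

$$\bar A_h=\sum_{l\le h}a(V_l),\qquad I_h=\sum_{l\le h}a(V_l)g_l.$$

**LEMMA 3.** *Let $0\le\lambda_1<2$. There are constants $\delta,C>0$ with the following property. Suppose that all $I_h\ge0$, that $I_N=0$, and that*

$$\max_h|g_h|\le\delta,\qquad \sum_{h<N}\bar A_hI_h/W_h\le\delta. \tag{11}$$

*Then there is a standardized dataset with $n=4$ and $\|\mathbf y\|=1$ for which $f$ drops by $I_h/W_h$ from $V_h$ to $V_{h+1}$, and $\|\mathbf x_i-\mathbf x_j\|\le C|g_h-g_l|$ whenever $i\in V_h$ and $j\in V_l$.*

*Proof.* Set $f=\sum_{l=h}^{N-1}I_l/W_l$ on $V_h$, and $\beta_i=a_if_i\ge0$. The sum of $\Delta f$ over $V_h$ is $I_h-I_{h-1}$, where $I_{-1}=0$. By symmetry within the layer, $\Delta f_i=a_ig_h$ for $i\in V_h$. Also, $|\beta|_1$ equals the sum in (11).

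Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be an orthonormal basis of the centered vectors in $\mathbb R^4$. Put $b=(2+\lambda_1)/4$, so that $\lambda_1/2<b<1$. For $i\in V_h$, define

$$\mathbf x_i=\xi_h\mathbf e_1+\sqrt{1-\xi_h^2}\,\mathbf e_2,\qquad \xi_h=(\lambda_1/2+\lambda_2g_h)/b.$$

For small $\delta$, all $\xi_h$ lie in a fixed compact subinterval of $(-1,1)$. This gives the bound on $\|\mathbf x_i-\mathbf x_j\|$.

If also $\delta\le1-b$, then $\|\mathbf X\beta+b\mathbf e_1\|\le1$. Choose $z$ so that $\mathbf y=\mathbf X\beta+b\mathbf e_1+z\mathbf e_3$ has unit norm. Then $\mathbf x_i^T\mathbf r=\lambda_1/2+\lambda_2g_h$ on $V_h$, so (4) holds with all $s_i=1$. Thus $\beta$ is a minimizer. ∎

### 5.2 Two thick chains: parts (a) and (d)

Let $k$ be large and even, and put $\nu=(3+\gamma)/2$. Take an unweighted network with two middle layers $\{u\}$ and $\{v\}$, and $k^2$ layers of $k$ vertices on each side. All degrees lie between $k$ and $2k$, so

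$$a(V)\asymp k^{2\nu},\qquad \sum_h\frac1{W_h}=1+\frac2k+\frac{2(k^2-1)}{k^2}\le5.$$

Take $g$ antisymmetric about the middle edge and non-negative on the first half. Then $0\le I_h\le I$, where $I$ is the value at the middle edge. The sum in (11) is at most $5a(V)I$. Scale $g$ so that $I=\delta/\{5a(V)\}$. For each of the following two profiles, $\max|g|\asymp k^{-4\nu}$, so Lemma 3 applies and gives $D=I\asymp k^{-2\nu}$.

First let $|g|$ be constant. All predictors in the network are then within $O(k^{-4\nu})$ of one another. Hence $\omega(\tau,R)\ge c\tau^{1/2}$ for every $R$.

Next let $|g|$ be proportional to $(h-k^2/2)^+$ on $S_h$. The predictors in $B_{k^2/2}$ are identical, and linked predictors differ by $O(k^{-4\nu-2})$. Hence $\omega(0,R)\ge cR^{-\nu}$ and $\omega^*(\epsilon)\ge c\epsilon^{\nu/(2\nu+1)}$. This proves (a). Here $\mathbf x_u=\mathbf x_v$ and $d_u=d_v$, yet $\hat\beta_u\ne\hat\beta_v$, as claimed in Section 1.

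For (d), use the second profile, scaled so that $I=(20\lambda_2)^{-1/2}$. We still have $\max|g|\to0$. Follow the proof of Lemma 3, but subtract a constant from $f$ to make it antisymmetric. Since $\lambda_1=0$, condition (4) places no restriction on signs, and $b=1/2$. The $\mathbf e_2$ component of $\mathbf X\beta$ cancels by antisymmetry, leaving

$$\|\mathbf X\beta\|=2\lambda_2\sum_if_i\Delta f_i=2\lambda_2\sum_hI_h^2/W_h\le10\lambda_2I^2=1/2.$$

A response of unit norm can therefore be chosen as before. Now $D=I$ is constant, the predictors in $B_{k^2/2}$ are identical, and all differences between predictors tend to zero. This proves (d).

### 5.3 Rapidly growing layers: parts (b) and (c)

Let $N$ be large and even. For a height $g_*>0$, use the profile

$$g_h=g_*\min\{1,\,2(N-1-h)/N\}\quad(h<N),\qquad g_N=-I_{N-1}/a(V_N).$$

It is constant for $h\le N/2-1$ and then decreases to $g_{N-1}=0$ in steps of $2g_*/N$. Since $0\le I_h\le g_*\bar A_h$, the sum in (11) is at most $g_*T$, where

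$$T=\sum_{h<N}\bar A_h^2/W_h.$$

For (b), take a path with $W_0=N$, $W_1=1$ and $W_h=4^h$ for $2\le h<N$. Let $V_1=\{u\}$ and $V_2=\{v\}$. We have $\bar A_1\le3\sqrt N$, and $a(V_h)\le2^{h+1}$ for $h\ge2$. Thus $\bar A_h\le3\sqrt N+2^{h+2}$ and $T=O(N)$. Choose $g_*\asymp1/N$ with $g_*T\le\delta$. Since $a(V_N)=2^{N-1}$ and

$$I_{N-1}\le3g_*\sqrt N+\frac{2g_*}{N}\sum_{h=2}^{N-1}2^{h+1}(N-1-h)=O(2^Ng_*/N),$$

we have $|g_N|=O(N^{-2})$. Lemma 3 gives a dataset in which linked predictors differ by $O(N^{-2})$, the predictors in $B_{N/2-3}$ are identical, and $D=I_1\asymp N^{-1/2}$. Hence $\omega(0,R)\ge cR^{-1/2}$ and $\omega^*(\epsilon)\ge c\epsilon^{1/4}$. The term $\tau^{1/2}$ is supplied by (a), which completes (b).

For (c), take an unweighted network with layer sizes $p_h$, where $V_0=\{u\}$ and $V_1=\{v\}$. With $p_0,\ldots,p_h$ fixed and $p_{h+1}\to\infty$, we have $\bar A_h=O(p_{h+1}^\gamma)$, while $W_h=p_hp_{h+1}$. Because $2\gamma<1$, we can choose $p_2,\ldots,p_N$ successively so that

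$$\bar A_h^2/W_h\le2^{-h},\qquad \bar A_h/p_{h+1}\le1/N\qquad(1\le h<N).$$

Then $T\le2$ and $|g_N|\le g_*/N$, so Lemma 3 applies with $g_*=\delta/2$. Linked predictors differ by $O(1/N)$, and the predictors in $B_{N/2-2}$ are identical. Nevertheless, $D=I_0=\delta/2$ for every $N$. This proves (c) and completes the proof of Theorem 3. ∎

## 6 DISCUSSION

We have determined the worst-case order of the grouping effect of network-constrained regularization, for unweighted and for weighted networks. The proofs show how the parts of the penalty work together. The lasso term limits the total size of the coefficients. Under square-root scaling, a large difference at one edge inside a highly correlated neighborhood forces the coefficients in that neighborhood to have a large total size. Under weaker scaling, rapidly growing layers can sustain the same difference at almost no further cost.

The gap between the weighted and unweighted rates is relevant when weights represent confidence in the edges. For $\gamma=1/2$, multiplying all weights by a constant changes neither the estimator nor $D$. The slower rates in Theorem 3(b) therefore occur with weights in $(0,1]$.

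The proofs of Theorems 1 and 2 use the loss only through (6). They apply to any differentiable convex loss of the linear predictor, with $\|\mathbf y\|$ in the definition of $\eta$ replaced by half the norm of the loss gradient at the fit. For the logistic negative log-likelihood, that norm is at most $\sqrt n$.

These results concern the worst case and do not compare the predictive accuracy of the two Laplacians. The networks used for Theorem 3(c) are very large. The constant that our proof gives in Theorem 1 is also far too large for numerical use, so that theorem identifies a rate, whereas Theorem 2 and Proposition 1 give explicit bounds. It would be useful to find a moderate constant in Theorem 1, and to determine the sharp rates for trees and for networks of bounded degree.
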